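# To Shuffle or Not: Survivor Order and Population Size for Mutation-Only NSGA-II on Noisy OneMinMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Under noise, reevaluating the population can make NSGA-II lose Pareto-optimal solutions, and a larger population is the obvious remedy. We show that whether this remedy works can depend on a detail that is usually left unspecified: the order in which survivors are stored. We study NSGA-II with stable sorting and without crossover on $n$-bit OneMinMax under one-bit prior noise, with population size $\mu\ge 2n+2$ and uniform initialization. If survivors keep their order, a population of size $Cn\log^2 n$, for a large constant $C$, covers the Pareto front in polynomial expected time at every noise level $p\in[0,1]$, despite reevaluation. For constant $p\in(0,1)$, this size is optimal up to a constant factor. If survivors are shuffled, no population size makes reevaluation efficient: for constant $p\in(0,1)$, with high probability the algorithm spends $2^{\Omega(n)}$ evaluations before it generates any point in two outer segments of the front of linear length. Without reevaluation, the polynomial bound holds for every order.

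## 1 Introduction

NSGA-II (Deb et al., 2002) selects solutions by non-dominated rank and then by crowding distance. With exact evaluations, a population of a few times the size of the front suffices on the standard bi-objective benchmarks (Bian & Qian, 2022; Zheng & Doerr, 2023). With noisy evaluations, it matters whether parents are evaluated again in each generation.

Dinot et al. (2023) proved that reevaluation lowers the noise tolerance of the simple algorithm SEMO on OneMinMax under one-bit prior noise. The work closest to ours (Anonymous, 2027) establishes this effect for NSGA-II on LOTZ with $\mu=2n+2$. There, reevaluation gives polynomial runtime for $p\le c/n^2$, and superpolynomial runtime for $p=\omega(\sqrt{\log n/n})$ up to a small constant. The cause is that many Pareto optima have at most two copies, which can be corrupted together. That paper also constructs a problem on which reevaluation helps near $p=1$, and it leaves larger populations and other tie-breaking rules open. Under a posterior noise model, Dang et al. (2023) showed that a linear population tolerates constant noise probabilities below $1/2$.

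Single-objective results suggest that more copies should repair the damage. On OneMax, logarithmic populations tolerate constant prior noise (Gießen & Kötzing, 2016; Antipov et al., 2024). One might therefore expect $O(\log n)$ individuals per front value to suffice for NSGA-II. However, NSGA-II does not distribute its individuals evenly. Without noise, Doerr & Qu (2023) showed that the outermost values have only constantly many copies in expectation, even in fairly large populations.

The noisy analysis of Anonymous (2027) lists parents before offspring and sorts stably, but its proofs allow the survivors to be stored in any order. This suggests our question: *can that order decide whether a larger population makes reevaluation safe?* Earlier benefits of tie-breaking were obtained without noise, by adding information such as the frequencies of objective values (Doerr et al., 2025) or Hamming distances (Ren et al., 2024). We compare two orders that use no such information: *age order*, which leaves the survivors as they are, and *random order*, which shuffles them. For NSGA-II without crossover on OneMinMax, we obtain two results.

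- **Under age order, the threshold is $\Theta(n\log^2 n)$.** A population of size $Cn\ln^2 n$ gives polynomial expected runtime with reevaluation at every noise level (Theorem 1). At constant $p\in(0,1)$, population sizes between $2n+2$ and $cn\ln^2 n$ need more than $\exp(n^{1/7})$ generations with high probability, under any order (Theorem 2). Thus $O(\log n)$ individuals per front value are not enough.
- **Under random order, no population size helps.** With reevaluation, the ends of the front erode faster than mutation extends them. For constant $p\in(0,1)$ and every $2n+2\le\mu\le2^{n/8}$, with high probability a constant fraction of the front is not even generated for exponentially many generations (Theorem 3). An archive that records all generated solutions therefore does not help either.

To our knowledge, this is the first population threshold for NSGA-II under prior noise that is tight up to constants, and the first noise-induced lower bound for NSGA-II that no increase of the population removes.

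**Table 1:** Generations $T$ needed by mutation-only NSGA-II to cover the front of OneMinMax. Lower bounds assume uniform initialization and hold with probability $1-o(1)$.

| Reeval. | Order | Population size | Noise level | Bound |
|---|---|---|---|---|
| No | any | $\mu\ge Cn\ln^2n$ | $p\in[0,1]$ | $\mathbb E[T]=O((n^6+\mu n^3)\log^2n)$ |
| Yes | age | $\mu\ge Cn\ln^2n$ | $p\in[0,1]$ | $\mathbb E[T]=O((n^6+\mu n^3)\log^2n)$ |
| Yes | any | $2n+2\le\mu\le cn\ln^2n$ | constant $p\in(0,1)$ | $T>\exp(n^{1/7})$ |
| Yes | random | $2n+2\le\mu\le2^{n/8}$ | $p(1-p)=\omega(n^{-1/2})$ | $T\ge2^{\Omega(np^2(1-p)^2)}$ |

## 2 Preliminaries

### 2.1 OneMinMax

The *level* $d(x)$ of $x\in\{0,1\}^n$ is its number of zeros. OneMinMax (Giel & Lehre, 2010) maximizes $g(x)=(n-d(x),d(x))$. Every string is Pareto-optimal, and a population *covers the front* if it contains every level $0,\dots,n$.

### 2.2 One-Bit Prior Noise and Evaluation Strategies

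With probability $p$, an evaluation of $x$ applies $g$ to a copy of $x$ in which one uniformly chosen bit is flipped. Otherwise it returns $g(x)$. Evaluations are independent. A string of level $d$ thus has *observed level* $d-1$, $d$ or $d+1$, with probabilities $pd/n$, $1-p$ and $p(1-d/n)$. The unqualified word "level" always means the true level.

With *reevaluation*, all parents and offspring are evaluated before each survival step. Without it, every individual keeps the value it received at creation.

### 2.3 The NSGA-II and the Two Survivor Orders

We use the algorithm of Anonymous (2027) with crossover probability zero and an even population size $\mu\ge2n+2$. All observed values are mutually non-dominated, so there is a single layer and ranks can be omitted.

**Algorithm 1** Mutation-only NSGA-II on noisy OneMinMax

1. Create a list $P_0$ of $\mu$ strings, evaluate them, and compute their crowding distances.
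2. For $t=0,1,\dots$:
   - Create a list $Q_t$ of $\mu$ independent offspring, each by a binary tournament on $P_t$ followed by bit-wise mutation with rate $1/n$.
   - Let $R_t$ be $P_t$ followed by $Q_t$. Evaluate $R_t$ (reevaluation) or only $Q_t$ (no reevaluation).
   - Compute crowding distances on $R_t$, using stable ascending sorts for both objectives.
   - Let $P_{t+1}$ consist of the $\mu$ members of largest crowding distance, with uniform tie-breaking. They keep these distances.

In each objective sort, the first and last individuals receive an infinite contribution. Any other individual receives the difference between its neighbours' values divided by the range, or zero if the range is zero. The crowding distance is the sum of the two contributions. A tournament draws two members uniformly with replacement and returns the one with the larger distance, using a fair coin on ties.

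Under **age order**, $P_{t+1}$ is a subsequence of $R_t$. Under **random order**, it is permuted uniformly at random. "Any order" allows every rule for listing $P_{t+1}$. In all cases parents precede offspring.

Let $T$ be the first $t$ at which $P_t$ covers the front, and let $\mathcal F_t$ be the history before generation $t$. Initialization is uniform unless stated otherwise, and $n$ is sufficiently large throughout.

A *block* is the set of members of $R_t$ with one observed level. Its first and last members are its *endpoints*. Endpoints always survive, and the remaining places are assigned by a uniform *lottery* (Lemma 2). A member of $P_t$ is *protected* if it was an endpoint in the sort that produced $P_t$.

## 3 Theoretical Results under Age Order

### 3.1 Large Populations

**Theorem 1** (upper bound). *Consider Algorithm 1 with any $p\in[0,1]$ and any initial population. Suppose it uses either reevaluation and age order, or no reevaluation and any order.*

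*(a) There is an absolute constant $C$ such that $\mu\ge Cn\ln^2n$ implies $\mathbb E[T]=O((n^6+\mu n^3)\log^2n)$.*

*(b) For every $\mu\ge2n+2$, the expected number of generations until every level has appeared in some $R_t$ is $O(\mu^2n^3)$.*

*Proof sketch.* Individuals whose levels differ by at least three never share a block. Under age order, an individual born at distance at least three from all older ones is therefore first in its block forever. Large gaps are thus closed permanently, and only polynomially many generations contain one.

The small gaps are filled by lottery winners. An unprotected individual has about one offspring and survives with probability about $1/2$, so its descendants form a nearly critical branching random walk. The endpoints start new families in every generation. Away from the ends of the front, the families started $r$ generations ago reach a given level with probability $\Omega(1/\sqrt r)$, for $r$ up to a window length $U\le\mu/(2n+2)$. The level is then missed with probability $\exp(-\Omega(\sqrt U))$, and $U=\Theta(\log^2n)$ permits a union bound. See Appendix C. □

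### 3.2 Small Populations

**Theorem 2** (lower bound for small populations). *There is an absolute constant $c>0$ with the following property. Consider Algorithm 1 with reevaluation, any order, constant $p\in(0,1)$ and $2n+2\le\mu\le cn\ln^2n$. Then $T>\exp(n^{1/7})$ with probability $1-o(1)$.*

*Proof sketch.* We dominate the population by independent branching random walks, with new particles added at every level in every generation. A family of age $r$ occupies $O(1/\sqrt r)$ levels in expectation. For small $c$, this leaves $n^{0.9}$ triples of consecutive levels that contain only protected parents. With constant probability, noise places all members of such a triple in one block and the lottery saves none of them. A block has only two endpoints, so one of the three levels is missing afterwards. See Appendix D. □

The second logarithm comes from clustering. Most families die out, and the few that survive put many individuals on nearby levels.

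## 4 When No Population Size Helps: Random Order

**Theorem 3** (lower bound under random order). *There are absolute constants $c,C>0$ with the following property. Consider Algorithm 1 with reevaluation, random order, $p\in[0,1]$ and $2n+2\le\mu\le2^{n/8}$. Put $\Delta=c\,np^2(1-p)^2$. With probability at least $1-C2^{-\Delta/2}$, no $R_t$ with $t\le2^{\Delta/2}$ contains a string with at most $\Delta$ zeros or at most $\Delta$ ones.*

*Proof sketch.* Mutation moves unprotected families towards the centre. Whatever $\mu$ is, the lowest level $D$ and its neighbours therefore typically hold $O(1)$ individuals, and $D$ decreases at rate $O(D/n)$. After a shuffle, a parent of level $D+1$ may precede the copies of level $D$. If noise moves these copies into its block and an offspring follows them, they lose their protection. This happens at rate $\Omega(p^2(1-p)^2)$. An exponential potential combines the two estimates. See Appendix E. □

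**Corollary 1.** *Consider Algorithm 1 with constant $p\in(0,1)$ and a polynomially bounded $\mu\ge Cn\ln^2n$, where $C$ is as in Theorem 1. Without reevaluation, $\mathbb E[T]$ is polynomial under both orders. With reevaluation, it is polynomial under age order and $2^{\Omega(n)}$ under random order.*

*Proof.* Apply Theorems 1(a) and 3. □

For $\mu>2^{n/8}$, a single generation already costs exponentially many evaluations. Moreover, the first $2^{n/16}$ initial strings all have levels in $[n/4,3n/4]$ with high probability, so such populations do not reach the outer segments quickly either.

The two lower bounds describe different failures. Under age order, a small population generates every front value in polynomial time but does not hold them simultaneously. Under random order, the outer values are not generated at all.

## 5 Conclusion

For mutation-only NSGA-II with reevaluation on OneMinMax at constant noise $p\in(0,1)$, the required population size is $\Theta(n\log^2n)$ under age order, whereas no size gives polynomial cost under random order. Noisy runtime results should therefore state how survivors are stored, or hold for every order.

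Our results are asymptotic, and we have optimized neither the constants nor the polynomial in Theorem 1. They do not cover crossover or LOTZ. On LOTZ, a corrupted solution is usually dominated, so being first in a block no longer guarantees survival.

## A Probabilistic Tools

Besides Chernoff bounds, we use the following standard facts.

**Lemma 1.**

*(a) (McDiarmid, 1989.) Let $f$ be a function of $k$ independent variables, each of which can change $f$ by at most $a$. Then $\mathrm P[f\le\mathbb Ef-\lambda]\le\exp(-2\lambda^2/(ka^2))$.*

*(b) A sum of independent Bernoulli variables with total variance $v$ takes any given value with probability $O(1/\sqrt{1+v})$.*

*(c) (From Burkholder, 1973.) If the increments of a martingale $Y$ have fourth moments $O(1)$, then $\mathbb E(Y_{t+r}-Y_t)^4=O(r^2)$.*

Part (b) follows by Fourier inversion, since the characteristic function has modulus at most $e^{-v(1-\cos\theta)}$.

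If a string has $a$ zeros, then
$$\mathrm P[\text{mutation flips exactly } i \text{ zeros and nothing else}]\ge\tfrac14\tbinom ai n^{-i}.\tag{M}$$
The same holds for ones. A mutation flips at least $k$ bits with probability at most $1/k!$.

## B Auxiliary Lemmas

### B.1 Selection

The description of endpoints below is known (Bian & Qian, 2022; Doerr & Qu, 2023; Anonymous, 2027). The bound $1/2$ for the lottery is the starting point of Doerr & Qu (2023).

**Lemma 2.** *The following hold for both evaluation strategies and any order.*

*(a) Exactly the endpoints have positive crowding distance. Their number $b$ is at most $2n+2$, and all survive. The endpoints of the lowest block have infinite distance.*

*(b) At most six endpoints have the same level. Every member of $R_t$ is within two levels of an endpoint.*

*(c) Given $R_t$ and its observed levels, each non-endpoint survives with probability $s=(\mu-b)/(2\mu-b)\le1/2$. The probability that none of $k$ given non-endpoints survives is at most $(1-s)^k$, and at least $3^{-k}$ if $k\le\mu/2$.*

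*(d) The probability $\pi_x$ that $x\in P_t$ wins a given tournament satisfies*
$$\max\{1,\mu-2n-2\}/\mu^2\le\pi_x\le2/\mu.$$
*Moreover, $\pi_x\le1/\mu$ if $x$ is unprotected, and $\pi_x\ge1/\mu$ if its crowding distance is infinite.*

*Proof.* (a) A block is contiguous and has the same internal order in both sorts. Its interior members get zero contributions. An endpoint borders another block or an end of the list, so it gets a positive contribution. The lowest block comes first in one sort and last in the other. Finally, $b\le2(n+1)\le\mu$.

(b) Observed and true levels differ by at most one.

(c) The $\mu$ discarded individuals form a uniform subset of the $2\mu-b$ non-endpoints. For $k\le\mu$, the stated probability is $\prod_{i<k}(\mu-i)/(2\mu-b-i)$. For $k>\mu$ it is zero.

(d) If $z\ge\mu-2n-2$ members are unprotected, each of them wins with probability $z/\mu^2$, and protected members do at least as well. Every member wins if drawn twice and must be drawn in order to win. A member that nobody beats wins with probability at least $1/\mu$. □

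### B.2 A Nearly Critical Branching Random Walk

Let $100\le U\le\sqrt n$, $|\kappa-\frac12|\le1/U$ and $|\beta-1|\le1/U$. The *$(\kappa,\beta)$-process* consists of particles on levels. In one step, each particle produces a Poisson$(\beta)$ number of children, whose levels arise by independent mutations of its own. Then every particle and every child is kept independently with probability $\kappa$. A kept particle counts as its own descendant.

Let $Z_u(j,I)$ count the descendants of one particle at level $j$ that lie in the set $I$ after $u$ steps. Put $m=\kappa(1+\beta)$ and $\rho=\beta/(1+\beta)$. Since $|m-1|\le3/U$, we have $m^u=\Theta(1)$ for $u\le U+1$.

Let $X$ be the walk on levels that mutates with probability $\rho$ in each step and otherwise stays. By induction on $u$, every function $f$ of ancestral paths satisfies
$$\mathbb E\sum_{\text{particles at time }u}f(\text{path})=m^u\,\mathbb E f(X_0,\dots,X_u).\tag{1}$$

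The orders of magnitude in the next lemma are classical for spatially homogeneous critical branching random walks (see Kesten, 1995; Lalley & Shao, 2015). Our walk is inhomogeneous and only nearly critical, so we give a proof by the usual moment methods.

**Lemma 3.** *Start with one particle at level $j$, and let $1\le u\le U+1$. The following hold with absolute constants.*

*(a) If $|I|\le9$, then $\mathrm P[Z_u(j,I)>0]=\Omega(\mathrm P_j[X_u\in I]/\sqrt u)$.*

*(b) The expected number of occupied levels after $u$ steps is $O(1/\sqrt u)$.*

*Proof. Step 1: point probabilities.* After $k\le U+1$ mutations, the bits differ from their initial values independently with probability $(1-(1-2/n)^k)/2\in[k/(2n),1/2]$. The level therefore has variance at least $k/4$. In $r$ steps of $X$, the number of mutations is $k\sim\mathrm{Bin}(r,\rho)$, and $\mathbb E[1/(k+1)]\le1/(\rho(r+1))$. Lemma 1(b), Jensen's inequality and (1) give
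$$a_r(i):=\mathbb EZ_r(i,I)=O(1/\sqrt{r+1})\quad\text{for all levels } i \text{ and } r\le U+1.$$

*Step 2: part (a).* Write $Z=Z_u(j,I)$. Classify ordered pairs of distinct particles counted by $Z$ by their last common ancestor. Suppose this ancestor lives at time $u-r-1$ and level $i$. Its expected contribution is $\mathbb E\sum_{y\ne y'}a_r(y)a_r(y')$, where the sum runs over its one-step descendants.

These descendants consist of one Bernoulli particle and an independent Poisson family. Given any one of them, the expected number of others is at most $m\le2$. The contribution is therefore at most $2a_{r+1}(i)\max_{i'}a_r(i')$. Summing $a_{r+1}$ over the particles at time $u-r-1$ gives $\mathbb EZ$ in expectation. Hence
$$\mathbb EZ^2\le\mathbb EZ\Big(1+\sum_{r<u}O(1/\sqrt{r+1})\Big)=O(\sqrt u)\,\mathbb EZ.$$
Now use $\mathrm P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$ and (1).

*Step 3: survival.* The probability $q_v$ that the family is alive after $v$ steps does not depend on the level. Since $\kappa\rho\ge1/5$,
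$$q_{v+1}=1-(1-\kappa q_v)e^{-\kappa\beta q_v}\le mq_v(1-\kappa\rho q_v)\le mq_v(1-q_v/5).$$
Thus $m^{v+1}/q_{v+1}\ge m^v/q_v+m^v/5$, which gives $q_v=O(1/(v+1))$ for $v\le U+1$.

*Step 4: part (b).* Put $\gamma=1-2\rho/n$. Then $Y_v=\gamma^{u-v}(X_v-n/2)$, $0\le v\le u$, is a martingale. Each increment is bounded by one plus the number of flipped bits, so Lemma 1(c) applies. Define $Y$ in the same way along ancestral paths.

Let $r_k=\lfloor u/2^k\rfloor$ and $t_k=u-r_k$. For $r_k\ge1$, let $W_k$ be the maximum of $|Y_{t_{k+1}}-Y_{t_k}|$ over the particles at time $t_{k+1}$ that have descendants at time $u$. Set $W_k=0$ if there are none. Bounding the maximum by a sum and using (1),
$$\mathbb EW_k^4=O(r_k^2\,q_{r_{k+1}})=O(u2^{-k}).$$
As $W_k$ vanishes unless the family is alive at time $u$, Hölder's inequality gives
$$\mathbb EW_k\le(\mathbb EW_k^4)^{1/4}q_u^{3/4}=O(2^{-k/4}/\sqrt u).$$
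All particles at time $u$ lie within $\sum_kW_k$ of $n/2+Y_0$. The expected number of occupied levels is thus at most $q_u+2\sum_k\mathbb EW_k=O(1/\sqrt u)$. □

For $9\le\ell\le n/2$, put $I_\ell=\{\ell-9,\dots,\ell-1\}$. For $n/2<\ell\le n-9$, put $I_\ell=\{\ell+1,\dots,\ell+9\}$.

**Lemma 4.** *Let $J$ be a set of levels such that every level is within distance four of $J$. If $9\le\ell\le n/2$ and $r\le\ell/8$, then $\sum_{j\in J}\mathrm P_j[X_r\in I_\ell]\ge1/2$.*

*Proof.* Let $F(j)=\mathrm P_j[X_r\ge\ell]$. The walk flips at most $r$ bits in expectation. Also $\min J\le4$, $\max J\ge n-4$ and $\ell-4\ge\ell/2$. Markov's inequality gives $F(\min J)\le1/4$ and $F(\max J)\ge3/4$.

Consecutive elements $j<j'$ of $J$ differ by at most nine. Take strings of these levels with nested sets of zeros. Mutate them at the same times, by resampling each position with probability $2/n$, using the same positions and new bits for both. Their levels satisfy $0\le X'_r-X_r\le9$. Hence
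$$F(j')-F(j)=\mathrm P[X_r<\ell\le X'_r]\le\mathrm P_j[X_r\in I_\ell].$$
Sum over the consecutive pairs. □

## C Proof of Theorem 1: Upper Bound

Call $P_t$ *dense* if every level is within distance two of the level of a member. Let $B$ be the total number of times $t\ge0$ at which $P_t$ is not dense.

### C.1 Large Gaps Close Permanently

This is the only step that depends on the order and the evaluation strategy.

**Lemma 5.** *Under the hypotheses of Theorem 1, $\mathbb EB=O(\mu^2n^3)$. If $\mu\ge4n+4$, then $\mathbb EB=O(\mu n^3)$.*

*Proof.* If $P_t$ is not dense, choose a level $\ell$ whose distance from the levels of $P_t$ is exactly three. Put $k=\min\{\ell,n-\ell\}$. A nearest member has at least $k+3$ bits whose flip moves it towards $\ell$. By (M), the *first* offspring has level $\ell$ with probability $\Omega(\pi(k+1)^3/n^3)$, where $\pi$ is the lower bound in Lemma 2(d).

Suppose this happens. Under age order, the individuals that precede this offspring in any later list all belong to $P_t$. None of them can share its block, so it is an endpoint forever. Without reevaluation, its stored observed level is never lost, by Lemma 2(a), and every holder of that value is within two levels of $\ell$.

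In both cases $\ell$ is never chosen again. It is therefore chosen $O(n^3/(\pi(k+1)^3))$ times in expectation. Summing over $\ell$ gives $\mathbb EB=O(n^3/\pi)$. □

*Proof of Theorem 1(b).* In a dense generation, the first offspring has any prescribed level with probability $\Omega(1/(\mu^2n^2))$. So $O(\mu^2n^3)$ dense generations suffice in expectation to generate all levels. Add $\mathbb EB$. □

### C.2 Filling the Small Gaps

Let $N_\ell(P)$ count the members of $P$ with level in $I_\ell$.

**Lemma 6.** *There is an absolute $c_0>0$ such that, for every constant integer $d^*\ge9$, there is $\alpha=\Omega(n^{-6})$ with the following property. If $\mu\ge5n$ and $P_t$ is dense, then*
$$\mathrm P[P_{t+1}\text{ covers the front}\mid\mathcal F_t]\ge\alpha\Big(1-\sum_{d^*<\ell<n-d^*}e^{-c_0N_\ell(P_t)}\Big).$$

*Proof.* Each member wins a tournament with probability at least $1/(2\mu)$. Call the $k=2d^*+2$ levels outside the range of summation *outer*, and the others *inner*.

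*Step 1: outer levels.* Assign to each outer level its own group of $\lfloor\mu/(2k)\rfloor$ offspring from the first half of $Q_t$. Some parent has level at most two. By (M), it mutates to level $0$ with probability $\Omega(n^{-2})$, to level $1$ with probability $\Omega(n^{-1})$, and to each level $2,\dots,d^*$ with probability $\Omega(1)$. The other end is symmetric. So the first half of $Q_t$ contains all outer levels with probability $\Omega(n^{-6})$.

*Step 2: inner levels.* Let $Y_\ell$ count the offspring of level $\ell$ in the second half of $Q_t$. By (M), a parent with level in $I_\ell$ mutates to $\ell$ with probability at least an absolute constant $c'>0$. Hence $\mathbb E(2/3)^{Y_\ell}\le e^{-c_0N_\ell(P_t)}$, where $c_0=c'/12$.

*Step 3: survival.* Condition on $R_t$ and its observed levels, and assume the event of Step 1. Choose one offspring of each outer level from the first half. Since $b+k\le\mu/2$, all of them survive with probability at least $3^{-k}$. Given this, the lottery keeps a uniform subset containing at least a third of the other non-endpoints. So an inner level $\ell$ is missing with conditional probability at most $(2/3)^{Y_\ell}$. A union bound and the independence of the two halves of $Q_t$ finish the proof. □

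**Lemma 7.** *Let $U$ be an integer with $100\le U\le\sqrt n$, and let $\mu\ge(2n+2)U$. Start at time $0$ from any state, and let $\mathcal D$ be the event that $P_0,\dots,P_U$ are dense. For an absolute $c_1>0$ and all $9\le\ell\le n-9$,*
$$\mathbb E\big[e^{-c_0N_\ell(P_U)}\mathbf 1_{\mathcal D}\big]\le\exp\big(-c_1\sqrt{\min\{U,\ell,n-\ell\}}\big).$$

*Proof.* By symmetry, assume $\ell\le n/2$.

*Step 1: a product.* Take the process with $\beta=1-1/U$ and $\kappa=\beta/2$. Lemma 2 gives $\mu\pi_x\ge\beta$ and $s\ge\kappa$. Define
$$h_r(j)=1-\mathbb E e^{-c_0Z_r(j,I_\ell)},$$
and let $\bar h_r(j)$ be the mean of $h_r$ after one mutation from level $j$. We apply both functions to individuals through their levels. Conditioning on the first step gives
$$1-h_{r+1}(j)=(1-\kappa h_r(j))\,e^{-\kappa\beta\bar h_r(j)}.\tag{2}$$
Put $\Pi_t=\prod_{x\in P_t}(1-h_{U-t}(x))$. Then $\Pi_0\le1$ and $\Pi_U=e^{-c_0N_\ell(P_U)}$.

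*Step 2: survival.* Fix $t<U$ and put $r=U-t-1$. Condition on $R_t$ and its observed levels, and let $\mathcal E$ be the set of endpoints. A non-endpoint $x$ contributes to $\Pi_{t+1}$ the factor
$$1-h_r(x)+h_r(x)\mathbf 1\{x\text{ is discarded}\}.$$
Expand the product of these factors. All coefficients are non-negative, so Lemma 2(c) bounds its mean by $\prod_{x\notin\mathcal E}(1-sh_r(x))$. For endpoints, use $1-h\le(1-\kappa h)e^{-h/2}$, which holds since $\kappa\le1/2$. The conditional mean of $\Pi_{t+1}$ is therefore at most
$$\exp\Big(-\frac12\sum_{x\in\mathcal E}h_r(x)\Big)\prod_{x\in R_t}(1-\kappa h_r(x)).\tag{3}$$

*Step 3: the endpoints.* If $P_t$ is dense, then by Lemma 2(b) the levels of $\mathcal E$ satisfy the hypothesis of Lemma 4, for every outcome of mutation and noise. Also $h_r(j)\ge(1-e^{-c_0})\mathrm P[Z_r(j,I_\ell)>0]$. For $1\le r\le\ell/8$, Lemmas 3(a) and 4 bound the first factor in (3) by $e^{-c''/\sqrt r}$, with an absolute $c''>0$.

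*Step 4: the offspring.* The offspring are independent, so
$$\mathbb E\Big[\prod_{y\in Q_t}(1-\kappa h_r(y))\Bigm|\mathcal F_t\Big]=\Big(1-\kappa\sum_{x\in P_t}\pi_x\bar h_r(x)\Big)^\mu\le\prod_{x\in P_t}e^{-\kappa\beta\bar h_r(x)}.$$
By (2) and (3), $\mathbb E[\Pi_{t+1}\mid\mathcal F_t]\le\Pi_t$. If $P_t$ is dense and $1\le r\le\ell/8$, this improves by the factor $e^{-c''/\sqrt r}$. Iterate, and sum $r^{-1/2}$ over $1\le r\le\min\{U-1,\ell/8\}$. □

### C.3 Proof of Theorem 1(a)

Let $U=\lceil(2\ln n/c_1)^2\rceil$, and choose $C$ so that $\mu\ge Cn\ln^2n$ implies $\mu\ge(2n+2)U$. Choose the constant $d^*$ so large that
$$2\sum_{\ell>d^*}e^{-c_1\sqrt\ell}+ne^{-c_1\sqrt U}\le\tfrac12.$$
By Lemmas 6 and 7, from every state,
$$\mathrm P[P_{U+1}\text{ covers the front}]\ge\alpha\big(\mathrm P[\mathcal D]-\tfrac12\big)=\alpha\big(\tfrac12-\mathrm P[\mathcal D^c]\big).$$

Divide time into consecutive windows of $U+1$ generations. Let $L$ be the index of the first window whose last generation produces a covering population. Let $\mathcal D_i$ be the event that all $U+1$ parent populations of window $i$ are dense. Then
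$$\mathrm P[L=i]\ge\alpha\big(\tfrac12\mathrm P[L\ge i]-\mathrm P[\mathcal D_i^c]\big).$$
Since $\sum_i\mathrm P[\mathcal D_i^c]\le\mathbb EB$, summation gives $\mathbb EL\le2/\alpha+2\,\mathbb EB=O(n^6+\mu n^3)$. Finally, $T\le(U+1)L$. □

## D Proof of Theorem 2: Lower Bound for Small Populations

Let $U=\lceil c\ln^2n\rceil$, so that $\mu\le nU$. Put $\kappa=\frac12+1/U$ and $\beta=1+1/U$. We first show that, from every state at time $0$,
$$\mathrm P[P_{U+1}\text{ covers the front}]=O(\exp(-n^{1/5})).\tag{4}$$

*Step 1: a dominating process.* Start the $(\kappa,\beta)$-process with one particle for each unprotected member of $P_0$. In addition, at each time $v=0,\dots,U$, add twelve *new* particles at every level. Call all these particles *sources*. There are $O(nU)$ sources, and their families are independent.

We couple this process with the algorithm so that, at each time $v\le U$, the unprotected members of $P_v$ are represented by distinct particles of the same levels that are not new at time $v$. By Lemma 2(b), each protected member can be assigned two new particles of its level, the first of which represents it.

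For variation, take an infinite sequence of independent offspring of $P_v$, and let $Q_v$ be its first $\mu$ terms. Draw an independent $N\sim\mathrm{Poisson}(\beta\mu)$. Among the first $N$ terms, the members $x$ have independent Poisson$(\beta\mu\pi_x)$ numbers of offspring. By Lemma 2(d), these means are at most $\beta$ for unprotected members and at most $2\beta$ for protected ones. Give these offspring to the assigned particles as children, splitting them by fair coins where there are two particles. Add independent children to bring every particle's mean up to $\beta$. If $N\ge\mu$, every member of $R_v$ is now represented.

For survival, give each particle and each child an independent uniform key in $[0,1]$, and keep it if its key is at most $\kappa$. Members of $R_v$ take the keys of their representatives. The lottery chooses the $\mu-b$ non-endpoints with the smallest keys, which is a uniform choice. If at least $\mu$ members of $R_v$ have keys at most $\kappa$, then so do all lottery winners, and the representation is preserved.

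By Chernoff bounds, the two conditions hold for all $v\le U$ except with probability $O(U)e^{-\Omega(\mu/U^2)}\le e^{-\sqrt n}$. If one fails, let the two processes continue separately.

*Step 2: quiet triples.* Fix at least $n/7$ disjoint triples of consecutive levels in $[n/4,3n/4]$. For a source $\xi$, let $A_\xi$ be the set of triples that contain a descendant of $\xi$ at time $U$, or a child of such a descendant before the keys of step $U$ are applied. For sources added at time $U$, count only the children.

Call a triple *quiet* if it lies in no $A_\xi$, and let $W$ count the quiet triples. If the coupling holds, the members of $R_U$ in a quiet triple are protected members of $P_U$. There are at most 18 of them.

Since $\kappa\ge1/2$, the mean of $|A_\xi|$ is at most twice the expected number of levels that the family occupies at time $U+1$. By Lemma 3(b), a source added at time $U-a$ has $\mathbb E|A_\xi|=O(1/\sqrt{a+1})$. For an absolute constant $C'$, therefore,
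$$\sum_\xi\mathbb E|A_\xi|=O\big(\mu/\sqrt U+n\sqrt U\big)\le C'n\sqrt U.$$

Each $A_\xi$ is empty with probability at least $\min\{(1-\kappa)e^{-\kappa\beta},e^{-\beta}\}\ge1/5$. Use $1-x\ge e^{-3x}$ on $[0,4/5]$, independence, and Jensen's inequality over the triples $I$:
$$\mathbb EW\ge\sum_I\exp\Big(-3\sum_\xi\mathrm P[I\in A_\xi]\Big)\ge\frac n7e^{-21C'\sqrt U}\ge2n^{0.9}.$$
The last inequality holds for a sufficiently small absolute $c$.

*Step 3: concentration.* Replace each $A_\xi$ with more than $n^{1/4}$ elements by the empty set, and let $W'\ge W$ be the resulting count. Lemma 1(a) gives
$$\mathrm P[W'<n^{0.9}]\le\exp\big(-\Omega(n^{1.8}/(nU\cdot n^{1/2}))\big)\le\exp(-n^{1/5}).$$
The process performs $O(nU^2)$ mutations in expectation. Except with probability $\exp(-n^{1/5})$, none flips more than $n^{1/5}$ bits. Then every family spans at most $2(U+1)n^{1/5}+1\le n^{1/4}$ levels, and $W=W'$.

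*Step 4: a missing level.* Condition on everything before the evaluations and keys of step $U$. Suppose the coupling has held so far and $W\ge n^{0.9}$. Call a quiet triple *merged* if all its members are observed at its middle level and have keys above $\kappa$. The quiet triples are merged independently, each with probability at least
$$\big(\tfrac13\min\{p/4,\,1-p\}\big)^{18}=\Omega(1).$$
So some triple is merged except with probability $e^{-\Omega(n^{0.9})}$. Unless the condition on keys from Step 1 fails, no member of this triple wins the lottery. All its members lie in one block, so at most two survive, and one of its three levels is missing from $P_{U+1}$. Adding the failure probabilities proves (4).

*Step 5: the runtime.* Except with probability $O(\exp(-n^{1/5}))$, all initial levels are at least $n/4$ and no mutation in the first $U$ generations flips more than $n^{1/5}$ bits. Then level $0$ is absent up to time $U$. For each later time $t$, apply (4) from time $t-U-1$. A union bound over $t\le\exp(n^{1/7})$ completes the proof. □

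## E Proof of Theorem 3: Lower Bound under Random Order

By symmetry it suffices to treat strings with few zeros. We may assume $\Delta\ge1$ and $c\le1$. Put
$$\sigma=p(1-p),\qquad d_0=\lfloor2\Delta\rfloor,\qquad\delta=d_0/n\le2c\sigma^2\le1/8.$$

As in negative-drift arguments for populations (Lehre, 2010; Doerr, 2021), we use exponential weights $w(x)=2^{-d(x)}$, extended additively to lists. Let $D_t$ be the lowest level in $P_t$, and let $M_t=2^{-\min\{D_t,d_0\}}$. Let $S_t$ be the total weight of the unprotected members. By Lemma 2(b), the protected members weigh at most $12M_t$ in total.

### E.1 One-Generation Estimates

**Lemma 8.** *Conditionally on $\mathcal F_t$,*
$$\mathbb E\,w(Q_t)\le0.9S_t+25M_t,\tag{5}$$
$$\mathbb E\,S_{t+1}\le0.95S_t+19M_t,\tag{6}$$
$$\mathbb E\,(M_{t+1}-M_t)^+\le8\delta(S_t+12M_t).\tag{7}$$

*Proof.* A mutant of a string of level $d$ has expected weight
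$$2^{-d}(1+\tfrac1n)^d(1-\tfrac1{2n})^{n-d}\le2^{-d}e^{3d/(2n)-1/2}.$$
This is at most $0.9\cdot2^{-d}$ for $d\le n/4$, and at most $2^{-n/4}$ otherwise. By Lemma 2(d), an unprotected member has at most one offspring in expectation, and a protected member at most two. Since $\mu2^{-n/4}\le2^{-n/8}\le M_t$, we obtain (5).

The unprotected members of $P_{t+1}$ are the lottery winners. Lemma 2(c) gives $\mathbb ES_{t+1}\le\frac12\mathbb Ew(R_t)$, and (6) follows.

An increase of $M_t$ requires an offspring of level below $d_0$, and it is at most the total weight of such offspring. Suppose a parent $x$ has level $d\ge\min\{D_t,d_0\}$ and its offspring has level $d-k<\min\{D_t,d_0\}$. Then $k\ge1$ and $d\le d_0+k-1$. This event has probability at most $\binom{d_0+k-1}kn^{-k}\le\delta^k$, and the offspring weighs $2^kw(x)$. Now $\sum_{k\ge1}(2\delta)^k\le4\delta$, and each parent has at most two offspring in expectation. This gives (7). □

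### E.2 Loss of the Lowest Level

As in Anonymous (2027), the loss comes from corrupting two copies at once. Here we must also remove all further copies and arrange the block that the two copies enter.

**Lemma 9.** *There is an absolute $\alpha_0\in(0,1]$ such that, if $D_t<d_0$ and $S_t\le2000M_t$, then $\mathrm P[D_{t+3}>D_t\mid\mathcal F_t]\ge\alpha_0\sigma^2$.*

*Proof.* Write $D=D_t$, so that $w(P_t)\le2012\cdot2^{-D}$.

*Step 1: variation.* Consider a population with lowest level $D$ and weight at most $K2^{-D}$, for a constant $K$. We claim that each of the following events has probability bounded below in terms of $K$ only. For (ii), we assume that a member of level $D$ has infinite crowding distance.

- (i) All offspring have level at least $D+2$, and the combined population weighs at most $(3K+51)2^{-D}$.
- (ii) One offspring has level $D+1$, all others have level at least $D+2$, and the same weight bound holds.

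Put $K_1=K+25$. By (5) and Markov's inequality, a given offspring has level at most $D+1$ with probability at most $2K_1/\mu\le1/2$. So any given set of offspring avoids these levels with probability at least $4^{-2K_1}$. Conditioning on this does not raise their expected weights. Their total weight is then at most $2K_12^{-D}$ with probability at least $1/2$. This proves the claim for (i).

For (ii), Lemma 2(d) shows that a given offspring has level $D+1$ with probability at least $(1-D/n)/(e\mu)\ge1/(4\mu)$. Apply the preceding argument to the other offspring, and add the probabilities of the $\mu$ disjoint events.

We use the claim three times, so all weight bounds are absolute constants times $2^{-D}$. In particular, each combined population below has $O(1)$ members of level at most $D+3$.

*Step 2: regular noise.* Let $\eta=0$ if $p\le1/2$, and $\eta=1$ otherwise. Call the noise of a generation *regular* if every member $x$ of level at most $D+3$ is observed at $d(x)+\eta$. Each such observation has probability at least $1/4$, so regular noise has probability $\Omega(1)$. The other members are observed at $D+3$ or above. Under regular noise, the members of level $D$ thus form the lowest block, and those of level $D+1$, if any, form a block of their own.

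*Step 3: three generations.* In generation $t$, require (i) and regular noise. Afterwards a member of level $D$ has infinite crowding distance.

In generation $t+1$, require (ii), regular noise, and that all non-endpoints of level $D$ are discarded. By Lemma 2(c), this has probability $\Omega(1)$. Now level $D$ has one or two members, with infinite distance, and some survivor $z$ has level $D+1$. With probability at least $1/3$, the shuffle puts $z$ before all members of level $D$.

In generation $t+2$, require (ii), and let $y$ be the offspring of level $D+1$. With probability at least $(1-p)^2(p/2)^2$, both $z$ and $y$ are evaluated correctly and all members of level $D$ are observed at $D+1$. These members then lie between $z$ and $y$ in one block, so they are not endpoints. With probability at least $1/9$ they are discarded, and $D_{t+3}>D$. □

### E.3 Proof of Theorem 3

*Step 1: three-generation bounds.* By (6) and (7), the mean of $M_t+S_t$ grows by at most an absolute factor per generation. Hence there is an absolute $C_1$ such that
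$$\mathbb E[(M_{t+i}-M_t)^+\mid\mathcal F_t]\le C_1\delta(M_t+S_t)\qquad(i\le3).$$
Put $\varepsilon=\alpha_0\sigma^2/200$, and choose $c$ so small that $C_1\delta\le\varepsilon/100$. Iterating (6) gives
$$\mathbb E[S_{t+3}\mid\mathcal F_t]\le0.95^3S_t+57\big(M_t+C_1\delta(M_t+S_t)\big)\le0.9S_t+60M_t.\tag{8}$$

*Step 2: a contracting potential.* Let $V_t=M_t+\varepsilon S_t$, and let $G_t$ be the event that the hypothesis of Lemma 9 holds. On $G_t$, we have $M_{t+3}\le M_t/2$ with probability at least $200\varepsilon$. Therefore
$$\mathbb E[V_{t+3}-V_t\mid\mathcal F_t]\le61\varepsilon M_t-0.09\varepsilon S_t-100\varepsilon M_t\mathbf 1_{G_t}.$$
Outside $G_t$, either $0.04S_t>80M_t$ or $M_t=2^{-d_0}$. In all three cases, the right-hand side is at most
$$-\varepsilon M_t-0.05\varepsilon S_t+62\varepsilon2^{-d_0}\le-\varepsilon V_t+62\varepsilon2^{-d_0}.$$

*Step 3: conclusion.* Uniform initialization gives $\mathbb Ew(P_0)=\mu(3/4)^n\le2^{-d_0}$, so $\mathbb EV_0\le3\cdot2^{-d_0}$. By induction, $\mathbb EM_{3i}\le\mathbb EV_{3i}\le62\cdot2^{-d_0}$ for all $i$. Then (8) gives $\mathbb ES_{3i}=O(2^{-d_0})$, and Lemma 8 gives $\mathbb Ew(R_t)=O(2^{-d_0})$ for every $t$.

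A string with at most $\Delta$ zeros weighs at least $2^{-\Delta}$. By Markov's inequality, $R_t$ contains one with probability $O(2^{\Delta-d_0})=O(2^{-\Delta})$. A union bound over $0\le t\le2^{\Delta/2}$ proves the theorem. □
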